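# Sharp stability bounds for convolutional kernel matrices on rough domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional kernel matrices are the $L^2(\Omega)$ Gram matrices of kernel translates. For kernels of finite smoothness $\tau$, Wenzel and Iske bounded their smallest eigenvalue from below by $cq^{4\tau-d}$, where $q$ is the smaller of the separation distance $q_X$ of the points and their distance to the boundary. They conjectured that one may take $q=q_X$ if the domain has some regularity, such as a cone condition.

We determine how much regularity is needed for the two standard families of kernels in dimension $d\ge2$. For Matérn kernels, and for Wendland kernels in even dimensions, the conjectured bound holds on a bounded domain if and only if the domain satisfies the measure density condition. For Wendland kernels in odd dimensions, it holds on *every* bounded domain whose diameter exceeds twice the support radius. The points may even lie outside the domain, in a neighbourhood of fixed width. In even dimensions, Wendland kernels satisfy this last statement with one more power of $q_X$, and this loss is sharp.

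As applications, we find the exact worst-case order of the smallest eigenvalue on power cusps, and we bound the smallest singular value of oversampled unsymmetric Wendland matrices in odd dimensions.

## 1 Introduction

Least squares and Galerkin methods with kernels lead to Gram matrices of kernel translates, and their stability depends on the smallest eigenvalue of these matrices [9, 11, 16].

Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be a bounded domain, that is, a bounded, open and connected set. For a translation invariant kernel $k(x,z)=\Phi(x-z)$, the *convolutional kernel* is

$$k^*(x,z)=\int_\Omega k(x,y)k(y,z)\,dy,\qquad x,z\in\mathbb R^d. \tag{1}$$

For pairwise distinct points $X=\{x_1,\dots,x_n\}$, $n\ge2$, the matrix $k^*(X,X)=(k^*(x_l,x_{l'}))_{l,l'}$ satisfies

$$\alpha^\top k^*(X,X)\alpha=\|s\|_{L^2(\Omega)}^2,\qquad s:=\sum_{l=1}^n\alpha_l\Phi(\cdot-x_l). \tag{2}$$

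We consider kernels of finite smoothness $\tau>d/2$, which means

$$c_\Phi(1+\|\omega\|^2)^{-\tau}\le\hat\Phi(\omega)\le C_\Phi(1+\|\omega\|^2)^{-\tau}. \tag{3}$$

Let $q_X=\frac12\min_{l\ne l'}\|x_l-x_{l'}\|$. Building on Quak, Sivakumar and Ward [9, 11], Wenzel and Iske [16, Corollary 5] proved for $X\subset\Omega$ that

$$\lambda_{\min}(k^*(X,X))\ge c\,\min\big(q_X,\operatorname{dist}(X,\partial\Omega)\big)^{4\tau-d}. \tag{4}$$

In [16, Remark 6] they conjectured that regularity of $\Omega$, such as an interior cone condition, improves this to

$$\lambda_{\min}(k^*(X,X))\ge c\,q_X^{4\tau-d}. \tag{5}$$

On Lipschitz domains, Eq. (5) follows from the Bernstein inequalities of Sun and Ling [13, Theorem 4.6] and Wenzel [15, Proposition 9], combined with Eq. (6) below.

We ask how far Eq. (5) extends. The known arguments need a substantial part of $\Omega$ close to every point $x_l$. For Matérn kernels we show that this is necessary: Eq. (5) holds exactly when $|\Omega\cap B_r(x)|\ge cr^d$ for all $x\in\Omega$ and $0<r\le1$.

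Wendland kernels have the same Fourier decay, but they behave differently. If $d$ is odd and the diameter of $\Omega$ exceeds twice the support radius, then Eq. (5) holds with no assumption on the boundary. It even holds for points up to a fixed distance outside $\Omega$. Exterior points are used in least squares methods to improve accuracy, where they are usually associated with severe ill-conditioning; see [1] for Gaussians.

The reason is that a Wendland function is singular on the boundary of its support as well as at the origin. The coefficient $\alpha_l$ can therefore be detected on a sphere around $x_l$. The difficulty is that there can be of order $q_X^{-d}$ such spheres, and their singularities may cancel against each other and against those at the points of $X$. We reduce the possible cancellations to a condition on triples of collinear points and exclude them by a geometric argument.

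Section 2 fixes the kernel classes and recalls some tools. Section 3 proves the lower bound without boundary regularity, and Section 4 proves the characterization by measure density. Section 5 gives examples with exact orders, and Section 6 concludes.

## 2 Background

We use $\hat f(\omega)=\int f(x)e^{-\mathrm i\omega^\top x}dx$. We write $B_r(x)$ for open balls and $\mathbb S$ for the unit sphere. The function in Eq. (2) satisfies $\hat s=\hat\Phi\,u_\alpha$ with $u_\alpha(\omega):=\sum_l\alpha_le^{-\mathrm i\omega^\top x_l}$. Constants never depend on $X$ or $\alpha$.

For $X$ in a fixed bounded set, a volume comparison gives $|X|\le Cq_X^{-d}$, and Eq. (3) implies [14, Section 12.2]

$$\lambda_{\min}(k(X,X))\ge c\,q_X^{2\tau-d}. \tag{6}$$

To distinguish kernels of equal smoothness, we use splittings $\hat\Phi=g+\varrho$ with $g\in C^\infty(\mathbb R^d)$ and

$$|\partial^\beta g(\omega)|\le C_\beta(1+\|\omega\|)^{-2\tau-|\beta|}\ \text{ for all }\beta,\qquad|\varrho(\omega)|\le C(1+\|\omega\|)^{-\sigma}, \tag{7}$$

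where $\sigma\ge2\tau$. For a *Matérn kernel*, $\hat\Phi$ is a multiple of $(1+\|\omega\|^2)^{-\tau}$, so Eq. (7) holds with $\varrho=0$ and every $\sigma$.

We say that a kernel satisfying Eq. (3) has an *edge of order $\sigma$* if Eq. (7) holds and, as $\|\omega\|\to\infty$,

$$g(\omega)=\|\omega\|^{-2\tau}(a_0+o(1)),\qquad\varrho(\omega)=\|\omega\|^{-\sigma}\big(a_1e^{\mathrm i\|\omega\|}+a_{-1}e^{-\mathrm i\|\omega\|}+o(1)\big) \tag{8}$$

with nonzero constants $a_{-1},a_0,a_1$.

By a *Wendland kernel* we mean $\Phi=\varphi_{d,m}(\|\cdot\|)$, the $C^{2m}$ function of minimal degree for $\mathbb R^d$ [14, Chapter 9], with $m\ge1$ if $d=2$. It satisfies Eq. (3) with $2\tau=d+2m+1$ [14, Theorem 10.35]. Its support radius is $1$; any other fixed radius is covered by rescaling.

**Proposition 1.** *A Wendland kernel has an edge of order $\sigma=2\tau$ if $d$ is odd, and of order $\sigma=2\tau+\frac12$ if $d$ is even.*

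Such expansions are known, see for instance [3, Theorem 1]. Appendix A verifies the form used here.

We also need two facts about polynomials. Let $e_t(f,Q)$ be the distance in $L^\infty(Q)$ from $f$ to the polynomials of degree less than $t$. Let $t>d/2$ and let $Q$ be a ball of radius $r$ or a cube of side $r$. The Bramble–Hilbert lemma for real orders [6] and Sobolev embedding give $e_t(f,Q)\le Cr^{t-d/2}|f|_{H^t(Q)}$. For disjoint sets $Q$ of this size, it follows that

$$\sum_Qe_t(f,Q)^2\le Cr^{2t-d}\int_{\mathbb R^d}\|\omega\|^{2t}|\hat f(\omega)|^2\,d\omega. \tag{9}$$

Next, let $G$ be bounded and convex, let $E\subset G$ have positive measure, and let $P$ have degree at most $N$. The inequality of Brudnyi and Ganzburg [5] gives $\sup_G|P|\le(4d|G|/|E|)^N\sup_E|P|$. On at least half of $E$, the value $|P|^2$ is at most twice its mean over $E$. Applying the inequality to that part yields

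$$\sup_G|P|\le C_{d,N,\eta}|E|^{-1/2}\|P\|_{L^2(E)}\qquad\text{if }|E|\ge\eta|G|. \tag{10}$$

## 3 Stability bounds without boundary regularity

We first prove two analytic estimates and one geometric statement. They are then combined into the first main result.

### 3.1 Preliminary estimates

For a Schwartz function $\psi$ and a scale $0<h\le q_X$, put

$$\psi_l:=h^{-d/2}\psi\Big(\frac{\cdot-x_l}{h}\Big),\qquad v:=\sum_l\alpha_l\psi_l,\qquad\text{so that}\quad\hat v(\omega)=h^{d/2}\hat\psi(h\omega)u_\alpha(\omega).$$

For every $L$ we have $|\langle\psi_l,\psi_{l'}\rangle|\le C_L(1+\|x_l-x_{l'}\|/h)^{-L}$. A ball of radius $R\ge q_X$ contains at most $C(R/q_X)^d$ points of $X$. Hence, for every $N\ge0$,

$$\sum_{l'\ne l}\Big(1+\frac{\|x_l-x_{l'}\|}{h}\Big)^N|\langle\psi_l,\psi_{l'}\rangle|\le C_N\Big(\frac h{q_X}\Big)^{d+1}. \tag{11}$$

In particular, Schur's test gives

$$\Big\|\sum_l\beta_l\psi_l\Big\|_{L^2(\mathbb R^d)}\le C\|\beta\|\qquad\text{for all }\beta\in\mathbb R^{|X|}. \tag{12}$$

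For $\theta\in\mathbb S$ and $r>0$, we call $\psi\ne0$ *adapted to $(\theta,r)$* if $\hat\psi$ is smooth and supported in

$$\big\{\xi:\ 1\le\|\xi\|\le2,\ \big\|\xi/\|\xi\|-\theta\big\|\le r\big\}.$$

For $j\in\{-1,0,1\}$, let $W_j$ be the unitary operator on $L^2(\mathbb R^d)$ with Fourier multiplier $e^{\mathrm ij\|\omega\|}$. We write $\|\alpha\|_E^2:=\sum_{x_l\in E}\alpha_l^2$. The first estimate shows that $W_jv$ near $y$ measures the coefficients near $y+j\theta$.

**Proposition 2.** *Let $K$ be compact, let $\psi$ be adapted to $(\theta,r)$, and let $N\in\mathbb N$. There are $\varepsilon,C>0$ such that for all $X\subset K$, $\|\alpha\|=1$, $0<h\le\varepsilon q_X$, $y\in\mathbb R^d$ and $j\in\{-1,0,1\}$,*

$$\|W_jv\|_{L^2(B_{4r}(y))}\le C\|\alpha\|_{B_{6r}(y+j\theta)}+Ch^N, \tag{13}$$

$$\|\alpha\|_{B_r(y+j\theta)}\le C\|W_jv\|_{L^2(B_{4r}(y))}+Ch^N. \tag{14}$$

*Proof.* We take $\varepsilon$ so small that $h\le\min(1,q_X)$. By Fourier inversion,

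$$W_j\psi_l(x)=(2\pi)^{-d}h^{-d/2}\int e^{\mathrm i((x-x_l)^\top\xi+j\|\xi\|)/h}\,\hat\psi(\xi)\,d\xi.$$

Suppose that $t:=\|x-x_l+j\theta\|\ge2r$. On the support of $\hat\psi$, the gradient $x-x_l+j\xi/\|\xi\|$ of the phase has norm between $t/2$ and $3t/2$, and the higher derivatives of the phase are bounded. Repeated integration by parts bounds the integral by $C_L(h/t)^L$ for every $L$. Thus

$$\|W_j\psi_l\|_{L^2(\mathbb R^d\setminus B_{2r}(x_l-j\theta))}\le C_Lh^L\qquad\text{for every }L. \tag{15}$$

Since $|X|\le Ch^{-d}$, the sum of these tails over $l$ is also $O(h^L)$ for every $L$.

Put $z=y+j\theta$. If $x_l\notin B_{6r}(z)$, then $B_{2r}(x_l-j\theta)$ does not meet $B_{4r}(y)$. Using Eq. (15) for these terms and Eq. (12) for the others proves Eq. (13).

For Eq. (14), define

$$w_l:=\Big(1+\frac{\operatorname{dist}(x_l,B_r(z))}h\Big)^{-N},\qquad M^2:=\sum_lw_l^2\alpha_l^2,\qquad v':=\sum_lw_l^2\alpha_l\psi_l.$$

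We have $w_l\le(1+\|x_l-x_{l'}\|/h)^Nw_{l'}$. Therefore Eq. (11) and Schur's test give

$$\big|\langle v,v'\rangle-\|\psi\|_{L^2}^2M^2\big|\le C_N\varepsilon^{d+1}M^2.$$

For small $\varepsilon$, this yields $M^2\le C|\langle v,v'\rangle|=C|\langle W_jv,W_jv'\rangle|$.

By Eq. (12), $\|v\|_{L^2}\le C$ and $\|v'\|_{L^2}\le CM$. Moreover, the $L^2$ norm of $W_jv'$ outside $B_{4r}(y)$ is at most $Ch^{2N}$. Indeed, the terms with $x_l\in B_{2r}(z)$ are covered by Eq. (15). The other terms have $w_l^2\le(h/r)^{2N}$ and are covered by Eq. (12). Splitting the inner product gives

$$M^2\le CM\|W_jv\|_{L^2(B_{4r}(y))}+Ch^{2N}.$$

As $\|\alpha\|_{B_r(z)}\le M$, Eq. (14) follows. ∎

The second estimate shows that three waves must nearly cancel if $s$ is small on $\Omega$.

**Proposition 3.** *Let $k$ have an edge of order $\sigma$ and put $\kappa:=\sigma-2\tau$. Let $K$ be compact, let $\psi$ be adapted to $(\theta,r)$, and let $B_{5r}(y)\subset\Omega$. Define $\tilde v$ like $v$, with $\|\xi\|^{-\kappa}\hat\psi(\xi)$ in place of $\hat\psi(\xi)$. Then, as $h\to0$,*

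$$\big\|a_0v+h^\kappa(a_1W_1\tilde v+a_{-1}W_{-1}\tilde v)\big\|_{L^2(B_{4r}(y))}\le Ch^{d/2-2\tau}\|s\|_{L^2(\Omega)}+o(h^\kappa), \tag{16}$$

*uniformly over all $X\subset K$ with $q_X\ge h$ and all $\|\alpha\|=1$.*

*Proof.* Put $F_h(\xi):=a_0h^{2\tau}\hat\psi(\xi)/g(\xi/h)$. By Eqs. (7) and (8), these functions are well defined for small $h$, have a fixed compact support, and have uniformly bounded derivatives of each order. Let $T_h$ be the operator with multiplier $F_h(h\omega)$. By Eq. (8), the Fourier transform of $h^{d/2-2\tau}T_hs$ is

$$a_0\Big(1+\frac\varrho g\Big)\hat v=a_0\hat v+h^\kappa\big(a_1e^{\mathrm i\|\omega\|}+a_{-1}e^{-\mathrm i\|\omega\|}+o(1)\big)\widehat{\tilde v}.$$

The $o(1)$ term is uniform on $\|\omega\|\ge1/h$, and $\|\tilde v\|_{L^2}\le C$ by Eq. (12). So the left side of Eq. (16) is at most $h^{d/2-2\tau}\|T_hs\|_{L^2(B_{4r}(y))}+o(h^\kappa)$.

Plancherel's theorem gives $\|T_h(1_\Omega s)\|_{L^2}\le C\|s\|_{L^2(\Omega)}$. Outside $B_r(0)$, the convolution kernel of $T_h$ has $L^1$ norm $O(h^L)$ for every $L$. Also $\|s\|_{L^\infty}\le\Phi(0)|X|^{1/2}\le Ch^{-d/2}$. Hence $T_h(1_{\mathbb R^d\setminus\Omega}s)=O(h^L)$ on $B_{4r}(y)$ for every $L$. ∎

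We call $\{y-\theta,y,y+\theta\}$ with $y\in\Omega$ and $\theta\in\mathbb S$ a *triple*. The union of all triples is the open set

$$\Omega^+:=\Omega\cup(\Omega+\mathbb S).$$

The next statement uses $d\ge2$. Its proof adapts Bony's argument for the invariance of closed sets under flows [4].

**Proposition 4.** *Let $Z\subset\mathbb R^d$ be closed, and suppose that no triple has exactly one point in $Z$. If some triple is disjoint from $Z$, then $Z\cap\Omega^+=\emptyset$.*

*Proof.* Let $\mathcal B\subset\Omega\times\mathbb S\subset\mathbb R^{2d}$ be the set of pairs $(y,\theta)$ whose triple meets $Z$. It is relatively closed, and we must show that it is empty.

For an antisymmetric matrix $A$ and $b\in\mathbb R$, consider the linear vector field $V_b(y,\theta):=(-bA\theta,A\theta)$. Its flow rotates $\theta$ and keeps the point $y+b\theta$ fixed. Let $V$ be one of the fields

$$V_0=(0,A\theta),\qquad V_0-V_1=(A\theta,0).$$

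We claim that an integral curve $\gamma$ of $V$ in $\Omega\times\mathbb S$ that meets $\mathcal B$ lies entirely in $\mathcal B$.

Let $\gamma(t_0)\in\mathcal B$. Since $\mathcal B$ is locally compact, $\gamma(t)$ has a nearest point $\zeta=(y,\theta)$ in $\mathcal B$ for each $t$ close to $t_0$. By assumption, $y+j\theta\in Z$ for at least two indices $j\in\{-1,0,1\}$. For each of them, the flow of $V_j$ through $\zeta$ stays in $\mathcal B$ for small positive and negative times. Minimality of the distance gives $\langle\gamma(t)-\zeta,V_j(\zeta)\rangle=0$.

The field $V_b$ is affine in $b$, so this identity holds for all $b$. Hence $\langle\gamma(t)-\zeta,V(\zeta)\rangle=0$.

The function $f(t):=\operatorname{dist}(\gamma(t),\mathcal B)^2$ is locally Lipschitz. It satisfies $f(t')\le\|\gamma(t')-\zeta\|^2$, with equality at $t'=t$. At its points of differentiability near $t_0$, we obtain

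$$|f'(t)|=2\big|\langle\gamma(t)-\zeta,V(\gamma(t))-V(\zeta)\rangle\big|\le Cf(t).$$

Gronwall's inequality gives $f=0$ near $t_0$. Thus $\{t:\gamma(t)\in\mathcal B\}$ is open and closed, which proves the claim.

Since $d\ge2$, any two pairs $(y,\theta)$ and $(y,\theta')$ are joined by an integral curve of some $V_0$. Hence $\mathcal B=B\times\mathbb S$ for a set $B\subset\Omega$.

For a segment in $\Omega$ with direction $e$, choose $\theta\perp e$ and $A=e\theta^\top-\theta e^\top$. Then $A\theta=e$, so an integral curve of $V_0-V_1$ runs along the segment. As $\Omega$ is polygonally connected, $B=\emptyset$ or $B=\Omega$. The triple disjoint from $Z$ excludes the second case. ∎

### 3.2 Lower bound for kernels with an edge

**Theorem 5 (Main result 1).** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be any bounded domain, let $k$ have an edge of order $\sigma$, and let $K\subset\Omega^+$ be compact. If $\sigma=2\tau$, assume in addition that some triple has at most one point in $K$. Then there is $c=c_{k,\Omega,K}>0$ such that*

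$$\lambda_{\min}(k^*(X,X))\ge c\,q_X^{2\sigma-d}\qquad\text{for all }X\subset K. \tag{17}$$

*Proof.* Suppose not. Then there are sets $X_n\subset K$, unit vectors $\alpha^{(n)}$ and numbers $\varepsilon_n\in(0,1)$ with $\varepsilon_n\to0$ such that the functions from Eq. (2) satisfy

$$\|s_n\|_{L^2(\Omega)}\le\varepsilon_n^{2\sigma}q_{X_n}^{\sigma-d/2}.$$

We use the two scales $h_n:=\varepsilon_nq_{X_n}$ and $h_n':=\varepsilon_n^2q_{X_n}$. Both tend to zero. For either choice of $h$ we have $h/q_{X_n}\to0$ and $\|s_n\|_{L^2(\Omega)}\le\varepsilon_n^dh^{\sigma-d/2}$. Thus Proposition 2 applies at both scales for large $n$. Whenever $B_{5r}(y)\subset\Omega$ and $\psi$ is adapted to $(\theta,r)$, Proposition 3 gives at both scales

$$\big\|a_0v+h^\kappa(a_1W_1\tilde v+a_{-1}W_{-1}\tilde v)\big\|_{L^2(B_{4r}(y))}=o(h^\kappa). \tag{18}$$

After passing to a subsequence, the probability measures $\sum_l(\alpha^{(n)}_l)^2\delta_{x_l}$ converge weakly to a probability measure on $K$. Its support $Z\subset K$ is compact and nonempty. Weak convergence and Proposition 2 give two implications, which hold for $v$ and equally for $\tilde v$:

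* (a) If $y+j\theta\in Z$, then $\liminf_n\|W_jv\|_{L^2(B_{4r}(y))}>0$.
* (b) If $\operatorname{dist}(y+j\theta,Z)>6r$, then $\|W_jv\|_{L^2(B_{4r}(y))}\to0$.

We now verify the assumptions of Proposition 4. Given $(y,\theta)\in\Omega\times\mathbb S$, choose $r$ so small that $B_{30r}(y)\subset\Omega$ and that each point of the triple outside $Z$ has distance more than $6r$ from $Z$. Fix $\psi$ adapted to $(\theta,r)$.

*Case $\kappa=0$.* Here $\tilde v=v$, and Eq. (18) says that $\sum_{j=-1}^1a_jW_jv\to0$ in $L^2(B_{4r}(y))$. If exactly one point of the triple were in $Z$, two summands would tend to zero by (b), and the third would not by (a). So no triple has exactly one point in $Z$. In particular, the triple with at most one point in $K$ is disjoint from $Z$.

*Case $\kappa>0$.* We first work at the finer scale $h_n'$, with $6r$ in place of $r$. Eqs. (18) and (12) give $\|v\|_{L^2(B_{24r}(y))}\le C(h_n')^\kappa$. Eq. (14) with $j=0$ and $N>\kappa$ then yields

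$$\|\alpha^{(n)}\|_{B_{6r}(y)}\le C(h_n')^\kappa=C\varepsilon_n^\kappa h_n^\kappa.$$

In particular $y\notin Z$.

At the coarser scale $h_n$, this bound and Eq. (13) give $\|v\|_{L^2(B_{4r}(y))}=o(h_n^\kappa)$. So Eq. (18) reduces to

$$a_1W_1\tilde v+a_{-1}W_{-1}\tilde v\to0\qquad\text{in }L^2(B_{4r}(y)).$$

By (a) and (b), either both or neither of $y\pm\theta$ lie in $Z$. Again no triple has exactly one point in $Z$.

To find a triple disjoint from $Z$, note that compactness of $K\subset\Omega^+$ implies $\max_{x\in K}e_1^\top x<1+\sup_{y\in\Omega}e_1^\top y$. Hence $y+e_1\notin K$ for some $y\in\Omega$. Since also $y\notin Z$, the triple of $(y,e_1)$ is disjoint from $Z$.

In both cases Proposition 4 gives $Z\cap\Omega^+=\emptyset$. This contradicts $\emptyset\ne Z\subset K\subset\Omega^+$. ∎

**Corollary 6.** *Let $k$ be a Wendland kernel and let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with $\operatorname{diam}\Omega>2$. There are $\delta,c,C>0$ such that every $X\subset\{x:\operatorname{dist}(x,\Omega)\le\delta\}$ satisfies*

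$$\begin{aligned}\lambda_{\min}(k^*(X,X))&\ge c\,q_X^{4\tau-d},&\operatorname{cond}(k^*(X,X))&\le Cq_X^{-4\tau}&&\text{if $d$ is odd},\\ \lambda_{\min}(k^*(X,X))&\ge c\,q_X^{4\tau-d+1},&\operatorname{cond}(k^*(X,X))&\le Cq_X^{-4\tau-1}&&\text{if $d$ is even}.\end{aligned}$$

*For even $d$, any $\delta<1$ can be taken.*

*Proof.* Let $\operatorname{dist}(x,\Omega)<1$. Since $\operatorname{diam}\Omega>2$, some point of $\Omega$ has distance more than $1$ from $x$. By connectedness, some point has distance exactly $1$. Hence $K:=\{x:\operatorname{dist}(x,\Omega)\le\delta\}\subset\Omega^+$ for every $\delta<1$.

For odd $d$, let $R=\sup_{y\in\Omega}\|y\|$. Choose $y\in\Omega$ with $\|y\|^2+1>R^2$ and a unit vector $\theta\perp y$. For small $\delta$ we have $\|y\pm\theta\|>R+\delta$, so this triple has only one point in $K$.

The eigenvalue bounds now follow from Proposition 1 and Theorem 5. Finally, $\lambda_{\max}(k^*(X,X))\le|X|\,\|\Phi\|_{L^2}^2\le Cq_X^{-d}$. ∎

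Theorem 5 also has a discrete version for the unsymmetric matrices $k(Y,X)=(k(y,x))_{y\in Y,x\in X}$. Its proof is given in Appendix B.

**Corollary 7.** *Under the assumptions of Theorem 5 with $\sigma=2\tau$, there are $\varepsilon,c>0$ with the following property. If $X\subset K$, and $Y\subset\Omega$ is finite with $\sup_{x\in\Omega}\operatorname{dist}(x,Y)\le\varepsilon q_X$, then*

$$\|k(Y,X)\alpha\|\ge c\,q_X^{2\tau-d}\|\alpha\|\qquad\text{for all }\alpha\in\mathbb R^{|X|}.$$

This is the order of Eq. (6). In [16, Theorem 3] the same order is obtained for square matrices with $Y=X+b$ and $\|b\|\le cq_X$. Corollary 7 needs oversampling, but $Y$ can be far from $X$. For example, one may take $\Omega=B_{1/10}(0)$ and $K=\overline{B_{1/20}(e_1)}$.

Two ideas in the proof of Theorem 5 have precedents in other fields. Arguing by contradiction through a limit measure is the method of microlocal defect measures [7]. Cancellation of singularities at mirror points is a known obstruction for spherical mean transforms [12], and [2] proves a support theorem for spheres of one fixed radius. In our setting a third point takes part in the cancellation, and the separation of $X$ makes each coefficient visible in every direction $\theta$.

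## 4 Characterization of the admissible domains

We now determine when Eq. (5) holds if there is no edge of order $2\tau$. We begin with a lower bound in terms of local volumes. Its final absorption step is in the spirit of [13].

**Proposition 8.** *Let $k$ satisfy Eq. (3), and let $\eta>0$ and $\mu\ge0$. Suppose that for every $x\in\Omega$ and $0<r\le1$ there is a convex set $G\subset B_r(x)$ with*

$$x\in\overline G,\qquad|G\cap\Omega|\ge\eta|G|,\qquad|G|\ge\eta r^{d+\mu}.$$

*Then $k^*(X,X)\ge c\,q_X^{d+\mu}\,k(X,X)^2$ in the Loewner order for all $X\subset\Omega$. In particular, $\lambda_{\min}(k^*(X,X))\ge c\,q_X^{4\tau-d+\mu}$.*

*Proof.* Write $A_X=k(X,X)$ and let $r\le\min(1,q_X)$, so that the balls $B_r(x_l)$ are disjoint. Apply Eq. (10) with $E=G\cap\Omega$ to a best polynomial approximation of $s$ on $B_r(x_l)$. This gives

$$|s(x_l)|\le Cr^{-(d+\mu)/2}\|s\|_{L^2(\Omega\cap B_r(x_l))}+Ce_\tau(s,B_r(x_l)).$$

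By Eq. (3), $\int\|\omega\|^{2\tau}|\hat s|^2\,d\omega\le C\alpha^\top A_X\alpha$. Squaring, summing and using Eq. (9), we obtain

$$\|A_X\alpha\|^2\le Cr^{-d-\mu}\|s\|_{L^2(\Omega)}^2+Cr^{2\tau-d}\alpha^\top A_X\alpha.$$

Eq. (6) gives $\alpha^\top A_X\alpha\le Cq_X^{d-2\tau}\|A_X\alpha\|^2$. For $r=\varepsilon q_X$ with a small fixed $\varepsilon$, the last term is therefore absorbed into the left side. The eigenvalue bound follows by using Eq. (6) again. ∎

For the opposite direction we use clusters with vanishing moments, a classical way to bound smallest eigenvalues from above; compare [10].

**Proposition 9.** *Let $\Phi$ admit a splitting as in Eq. (7); Eq. (3) is not needed here. Let $E\subset\mathbb R^d$ be a bounded connected set with more than one point, and let $L\in\mathbb N$. There are $C,q_0>0$ such that for all $x\in E$ and $0<q\le q_0$, some $X\subset E$ with $q_X=q$ satisfies*

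$$\lambda_{\min}(k^*(X,X))\le Cq^{4\tau-2d}\int_\Omega\Big(1+\frac{\|y-x\|}q\Big)^{-L}dy+Cq^{2\sigma-d}. \tag{19}$$

*Proof.* Fix an integer $N\ge L+\sigma$. Let $n$ exceed by one the dimension of the space of polynomials of degree less than $N$. For $q\le\operatorname{diam}(E)/(4n)$, connectedness provides points $x_l\in E$ with $\|x_l-x\|=2(l-1)q$ for $l=1,\dots,n$. These points have $q_X=q$.

Choose a unit vector $\alpha$ with $\sum_l\alpha_lP(x_l)=0$ for all polynomials $P$ of degree less than $N$. The function $U(\xi):=\sum_l\alpha_le^{-\mathrm i\xi^\top(x_l-x)/q}$ then satisfies

$$|\partial^\beta U(\xi)|\le C\min(1,\|\xi\|^{N-|\beta|})\qquad\text{for }|\beta|\le N.$$

Split $s=s_g+s_\varrho$ according to $\hat\Phi=g+\varrho$. Then

$$s_g(x+qz)=(2\pi)^{-d}q^{2\tau-d}\int q^{-2\tau}g(\xi/q)\,U(\xi)\,e^{\mathrm i\xi^\top z}\,d\xi.$$

Eq. (7) gives $|\partial_\xi^\beta(q^{-2\tau}g(\xi/q))|\le C\|\xi\|^{-2\tau-|\beta|}$. Since $N\ge L+2\tau$, all derivatives of $q^{-2\tau}g(\xi/q)U(\xi)$ up to order $L$ are bounded by the integrable function $C(1+\|\xi\|)^{-2\tau}$. Integration by parts yields

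$$|s_g(y)|\le Cq^{2\tau-d}(1+\|y-x\|/q)^{-L}.$$

For the other part, Plancherel's theorem gives

$$\|s_\varrho\|_{L^2}^2\le Cq^{2\sigma-d}\int\|\xi\|^{-2\sigma}\min(1,\|\xi\|^{2N})\,d\xi\le Cq^{2\sigma-d}.$$

Eq. (19) now follows from Eq. (2). ∎

**Theorem 10 (Main result 2).** *Let $\Omega$ be a bounded domain and let $k$ satisfy Eq. (3). Consider the following statements, each for some $c>0$:*

* *(i) $|\Omega\cap B_r(x)|\ge cr^d$ for all $x\in\Omega$ and $0<r\le1$.*
* *(ii) $k^*(X,X)\ge c\,q_X^d\,k(X,X)^2$ in the Loewner order for all $X\subset\Omega$.*
* *(iii) $\lambda_{\min}(k^*(X,X))\ge c\,q_X^{4\tau-d}$ for all $X\subset\Omega$.*

*Then (i) implies (ii), and (ii) implies (iii). If Eq. (7) holds with some $\sigma>2\tau$, all three statements are equivalent. This includes Matérn kernels, and Wendland kernels in even dimensions.*

*Proof.* Proposition 8 with $G=B_r(x)$ and $\mu=0$ shows that (i) implies (ii). By Eq. (6), (ii) implies (iii).

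Now let $\sigma>2\tau$ and suppose that (i) fails. There are $z_n\in\Omega$ and $r_n\le1$ with $|\Omega\cap B_{r_n}(z_n)|=\eta_nr_n^d$ and $0<\eta_n\to0$. Put $q_n:=\eta_n^{1/(2d)}r_n$, so that $q_n\to0$. Splitting the integral at radius $r_n$ gives

$$\int_\Omega\Big(1+\frac{\|y-z_n\|}{q_n}\Big)^{-d-1}dy\le\eta_nr_n^d+C\frac{q_n^{d+1}}{r_n}=\big(\eta_n^{1/2}+C\eta_n^{1/(2d)}\big)q_n^d.$$

Proposition 9 with $E=\Omega$ provides sets $X_n\subset\Omega$ with $q_{X_n}=q_n$ and $\lambda_{\min}(k^*(X_n,X_n))=o(q_n^{4\tau-d})$. So (iii) fails. ∎

Statement (i) is the measure density condition, which also plays a central role for Sobolev embeddings and extensions [8]. It follows from an interior cone condition, so Theorem 10 contains the conjecture of [16, Remark 6]. By the Cauchy–Schwarz inequality, (ii) also gives the Rayleigh quotient bound of [16, Theorem 4] with $q=q_X$ and a constant depending on $k$ and $\Omega$. The sufficiency of (i) is a moderate extension of what [13, 15] give on Lipschitz domains. The necessity shows that, for these kernels, it cannot be extended further.

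**Remark 11.** Corollary 6 needs some condition on the size of $\Omega$. Suppose that $\operatorname{diam}\Omega<1$. Choose a smooth radial cutoff $\chi$ that has compact support in $B_1(0)$ and equals one on $B_{\operatorname{diam}\Omega}(0)$. For $X\subset\Omega$, replacing $\Phi$ by $\chi\Phi$ does not change $k^*(X,X)$. By Appendix A, $\chi\Phi$ satisfies Eq. (7) with $\varrho=0$. On such domains, (i) is therefore necessary for Wendland kernels in odd dimensions too.

## 5 Examples

### 5.1 $\lambda_{\min}$ on cusps

For $\gamma\ge1$, put

$$\Omega_\gamma:=\{(t,x')\in(0,3)\times\mathbb R^{d-1}:\|x'\|<t^\gamma\},\qquad\mu:=(d-1)(\gamma-1).$$

Let $\Lambda(q)$ be the infimum of $\lambda_{\min}(k^*(X,X))$ over all $X\subset\Omega=\Omega_\gamma$ with $q_X=q$.

**Corollary 12.** *Let $d\ge2$. As $q\to0$,*

$$\Lambda(q)\asymp\begin{cases}q^{4\tau-d+\mu}&\text{for Matérn kernels},\\ q^{4\tau-d+\min(\mu,1)}&\text{for Wendland kernels and even }d,\\ q^{4\tau-d}&\text{for Wendland kernels and odd }d.\end{cases}$$

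*Proof.* We first check the assumption of Proposition 8. For $x=(t,x')$ with $t\le2$, take the cylinder

$$G=x+\{(a,z):0<a<r/2,\ \|z\|<(r/2)^\gamma\}\subset B_r(x).$$

Its volume is a constant multiple of $r^{d+\mu}$. The part with $\|z\|<a^\gamma$ is a fixed fraction of $G$, and it lies in $\Omega_\gamma$ because $t^\gamma+a^\gamma\le(t+a)^\gamma$. For $t>2$ we take $G=B_r(x)$, using that $\Omega_\gamma\cap\{t>1\}$ is a Lipschitz domain.

Hence $\Lambda(q)\ge cq^{4\tau-d+\mu}$ in all three cases. For Wendland kernels, Corollary 6 also gives $\Lambda(q)\ge cq^{2\sigma-d}$.

For the upper bound, apply Proposition 9 with $E=\Omega_\gamma$, $x=(q,0)$ and $L>d+\mu$. The integral in Eq. (19) is at most

$$C\int_0^3t^{(d-1)\gamma}(1+t/q)^{-L}\,dt\le Cq^{d+\mu}.$$

Thus $\Lambda(q)\le Cq^{4\tau-d+\mu}+Cq^{2\sigma-d}$, where $\sigma$ can be taken arbitrarily large for Matérn kernels. ∎

For instance, the Matérn function $(1+r)e^{-r}$ and the Wendland function $(1-r)_+^4(4r+1)$ have the same smoothness in dimensions two and three. Their orders $\Lambda(q)$ are as follows.

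| | $\tau$ | $(1+r)e^{-r}$ | $(1-r)_+^4(4r+1)$ |
|---|---|---|---|
| $d=2$ | $5/2$ | $q^{7+\gamma}$ | $q^{\min(7+\gamma,\,9)}$ |
| $d=3$ | $3$ | $q^{7+2\gamma}$ | $q^{9}$ |

### 5.2 $\lambda_{\min}$ for exterior points

Let $\Omega$ be any bounded domain and let $E$ be a closed ball disjoint from $\overline\Omega$. For $x\in E$, the integral in Eq. (19) is $O(q^L)$. Taking $L$ large, we obtain for every small $q$ a set $X\subset E$ with $q_X=q$ and

$$\lambda_{\min}(k^*(X,X))\le Cq^{2\sigma-d}.$$

Every neighbourhood of $\overline\Omega$ contains such a ball. So both eigenvalue exponents in Corollary 6 are sharp on every domain to which the corollary applies. For Matérn kernels $\sigma$ is arbitrary, and no lower bound by any power of $q_X$ holds for all $X\subset E$.

The set $\Omega^+$ in Theorem 5 cannot be essentially enlarged either. If $k$ is a Wendland kernel and $E$ is disjoint from the closure of $\Omega^+$, then $\Phi(y-x)$ is smooth near $\overline\Omega\times E$. For the clusters of Proposition 9, Taylor's formula gives $\|s\|_{L^2(\Omega)}\le C_Nq^N$, with $N$ as large as we wish.

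## 6 Conclusion and outlook

The smoothness of a kernel does not decide on which domains the boundary distance can be removed from Eq. (4). For Matérn kernels, and for Wendland kernels in even dimensions, these are exactly the domains with the measure density condition (Theorem 10). For Wendland kernels in odd dimensions $d\ge3$, every bounded domain of diameter greater than twice the support radius qualifies, and the points may lie in a fixed neighbourhood of it (Theorem 5 and Corollary 6).

Two questions remain open. The constant in Theorem 5 comes from a compactness argument, so we have no explicit bound for it and no control of its dependence on the support radius. We also do not know whether the additional assumption on one triple can be dropped when $\sigma=2\tau$.

## A Details on Proposition 1

Up to a constant factor, $\varphi:=\varphi_{d,m}$ arises from $(1-r)_+^{\lfloor d/2\rfloor+m+1}$ by applying the operator $f\mapsto\int_r^\infty tf(t)\,dt$ exactly $m$ times. Each application raises the order of the zero at $r=1$ by one, and the lowest odd power of $r$ by two. On $[0,1]$, the function $\varphi$ is thus a polynomial whose lowest odd power is $r^{2m+1}$. Its zero at $r=1$ has exact order $p:=\lfloor d/2\rfloor+2m+1$.

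Let $\chi$ be a smooth radial cutoff that equals one near the origin and has compact support in $B_1(0)$. Let $g$ and $\varrho$ be the Fourier transforms of $\chi\Phi$ and $(1-\chi)\Phi$. Both are smooth.

For even $j$, the transform of $\chi(x)\|x\|^j$ is a Schwartz function. For odd $j$, it agrees on $\|\omega\|\ge1$ with $c_j\|\omega\|^{-j-d}$, where $c_j\ne0$, up to a function that decays rapidly together with all its derivatives. Since $2\tau=d+2m+1$, this proves the claims on $g$ in Eqs. (7) and (8).

With $t=\|\omega\|$ and $f(r):=(1-\chi(r))\varphi(r)r^{d/2}$, we have

$$\varrho(\omega)=(2\pi)^{d/2}t^{1-d/2}\int_0^1f(r)J_{d/2-1}(rt)\,dr.$$

The function $f$ is smooth on $[0,1]$, vanishes near $0$, and has a zero of exact order $p$ at $1$. We insert Hankel's expansion

$$J_{d/2-1}(z)=\operatorname{Re}\Big(e^{\mathrm iz}\sum_{j=0}^{p+1}b_jz^{-j-1/2}\Big)+O(z^{-p-5/2}),\qquad b_0\ne0.$$

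Integration by parts gives

$$\int_0^1f(r)r^{-j-1/2}e^{\mathrm irt}\,dr=(-1)^pf^{(p)}(1)(\mathrm it)^{-p-1}e^{\mathrm it}+O(t^{-p-2}).$$

Hence $\varrho(\omega)=t^{-\sigma}(a_1e^{\mathrm it}+\overline{a_1}e^{-\mathrm it}+O(1/t))$ with $a_1\ne0$ and $\sigma=p+\frac{d+1}2$. This value equals $2\tau$ for odd $d$ and $2\tau+\frac12$ for even $d$. ∎

## B Proof of Corollary 7

Exhaust $\Omega$ by increasing domains $\Omega'$ with $\overline{\Omega'}\subset\Omega$. The open sets $(\Omega')^+$ increase to $\Omega^+$. So we can fix one $\Omega'$ for which $K$ still satisfies the assumptions of Theorem 5.

Fix an integer $N>2\tau$ and put $r=\varepsilon_1q_X$ with a small $\varepsilon_1\le1$. Up to a null set, $\Omega'$ is covered by disjoint open cubes $Q\subset\Omega$ of side $r$. If $\varepsilon/\varepsilon_1$ is small in terms of $d$ and $N$, Markov's inequality gives $\sup_Q|P|\le2\max_{Y\cap Q}|P|$ for all polynomials $P$ of degree less than $N$. Therefore

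$$\|s\|_{L^2(\Omega')}^2\le Cr^d\Big(\|k(Y,X)\alpha\|^2+\sum_Qe_N(s,Q)^2\Big).$$

Eq. (12), with $\hat\psi=1$ on the unit ball and $h=1/R$, shows that

$$\int_{\|\omega\|\le R}|u_\alpha|^2\,d\omega\le CR^d\|\alpha\|^2\qquad\text{for }R\ge1/q_X.$$

We split $\hat s$ at $\|\omega\|=1/r$. We apply Eq. (9) with $t=N$ to the low frequencies and with $t=\tau$ to the high frequencies, which we sum over dyadic shells. With Eq. (3), this gives

$$\sum_Qe_N(s,Q)^2\le Cr^{2N-d}\!\!\int_{\|\omega\|\le1/r}\!\!\|\omega\|^{2N-4\tau}|u_\alpha|^2\,d\omega+Cr^{2\tau-d}\!\!\int_{\|\omega\|>1/r}\!\!\|\omega\|^{-2\tau}|u_\alpha|^2\,d\omega\le Cr^{4\tau-2d}\|\alpha\|^2.$$

Theorem 5 on $\Omega'$ now yields

$$c\,q_X^{4\tau-d}\|\alpha\|^2\le Cr^d\|k(Y,X)\alpha\|^2+Cr^{4\tau-d}\|\alpha\|^2.$$

For a sufficiently small fixed $\varepsilon_1$, the last term is absorbed into the left side. Dividing by $r^d$ and taking square roots proves the claim. ∎
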